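\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Short Proof of the Maurer--Pontil Bound for $K$-Dimensional
Coding Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the dimension-free bound of Maurer and Pontil on the
expected reconstruction error of $K$-dimensional coding schemes in a Hilbert
space. After a change of basis in the space of codes, it follows from one
direct estimate, applied to the operators whose Gram matrix is close to a
random matrix. The only theorem quoted is the bounded difference inequality.
The argument also removes the logarithm of the sample size from the bound, and
improves the dependence on $K$ for nonnegative matrix factorization and sparse
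coding.
\end{abstract}

\section{Introduction}

Let $\mu$ be a probability measure on the unit ball of a real Hilbert space
$H$. A $K$-dimensional coding scheme \cite{MP} consists of a \emph{codebook}
$Y\subseteq\R^K$, which spans $\R^K$, and a class $\T$ of linear maps
$T:\R^K\to H$. The \emph{reconstruction error} of $T$ at a point $x$ is
\[
f_T(x)=\inf_{y\in Y}\|x-Ty\|^2 .
\]
When $T$ is selected on the basis of independent observations
$x_1,\dots,x_m\sim\mu$, one needs a bound, uniform over $\T$, on the
estimation error
\[
\Delta(T)=\E_{x\sim\mu}f_T(x)-\frac1m\sum_{i=1}^m f_T(x_i).
\]
Write $\|\T\|_Y=\sup\{\|Ty\|:T\in\T,\ y\in Y\}$. Our purpose is to give a
simple proof of the main result of Maurer and Pontil \cite[Theorem 2]{MP}.

\begin{theorem}[Maurer and Pontil]\label{thm:MP}
Let $\|\T\|_Y\ge1$, let $0\le f_T\le b$ on the unit ball of $H$ for all
$T\in\T$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,
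every $T\in\T$ satisfies
\[
\Delta(T)\le\frac{K}{\sqrt m}\left(14\|\T\|_Y
+\frac b2\sqrt{\ln\left(16m\|\T\|_Y^2\right)}\right)
+b\sqrt{\frac{\ln(1/\delta)}{2m}} .
\]
The same statement holds with $-\Delta$ in place of $\Delta$.
\end{theorem}

Maurer and Pontil asked whether the logarithm of $m$ can be removed. Our
argument does this at no extra cost, and we obtain Theorem~\ref{thm:MP} from
the following stronger statement, in which $\|\cdot\|_2$ is the
Hilbert--Schmidt norm.

\begin{theorem}\label{thm:new}
Let $0\le f_T\le b$ on the unit ball of $H$ for all $T\in\T$, let
$\delta\in(0,1)$ and $c>0$, and suppose that either
\begin{enumerate}
\item[(i)] $Y$ lies in the unit ball of $\R^K$ and $\|T\|_2\le c\sqrt K$ for
all $T\in\T$, or
\item[(ii)] $\|\T\|_Y\le c$.
\end{enumerate}
With probability at least $1-\delta$, every $T\in\T$ satisfies
\[
\Delta(T)\le\frac{K}{\sqrt m}\left(6\sqrt\pi\,c
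+\frac b2\sqrt{2\ln(1+cK)}\right)+b\sqrt{\frac{\ln(1/\delta)}{2m}} .
\]
The same statement holds with $-\Delta$ in place of $\Delta$.
\end{theorem}

There are two arguments in \cite{MP}. The first is a direct computation, which
regards $f_T(x)$ as a Lipschitz function of $T^*x$ and of the Gram matrix
$T^*T$, and gives a bound of order $K^2/\sqrt m$. The second proves
Theorem~\ref{thm:MP}. It factors $T$ into an isometry and a square matrix,
replaces the matrix by a point of a net in a norm defined by $Y$, and
estimates the error of this replacement. The isometries are then handled by
symmetrization, Gaussian averages and Slepian's lemma, and the net by
concentration and a union bound. Maurer's vector-contraction inequality
\cite{Maurer} can now be used instead of Slepian's lemma, which leaves the
other steps in place. We know of no other proof. The later bounds in
\cite{VMB,Gribonval,LTX,LR} come from covering the whole class of maps, and
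depend on the dimension of $H$.

Our observation is that the direct computation is enough. A change of basis
turns (ii) into (i). Under (i) the term $T^*x$ already contributes the right
order $K/\sqrt m$, and so does the term $T^*T$ if it is confined to a ball of
radius $c$. A ball with a random center contains any given Gram matrix with
probability $(1+cK)^{-K^2}$, and concentration pays for this factor. No
factorization, net or approximation of $f_T$ is needed. Since nothing is
approximated, the radius need not shrink with $m$, and this is why $\ln m$
disappears.

Section~\ref{sec:examples} compares the two theorems on examples. The proofs,
in Section~\ref{sec:proofs}, do not depend on it.

\section{Examples of coding schemes}\label{sec:examples}

We take the examples from \cite{MP}, and write $e_1,\dots,e_K$ for the
standard basis of $\R^K$. The condition $\|T\|_2\le c\sqrt K$ holds whenever
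$\|Te_k\|\le c$ for all $k$.

\subsection{Principal component analysis and $K$-means clustering}

For principal component analysis $Y$ is the unit ball, $\T$ consists of
isometries, and $c=b=1$. For $K$-means clustering $Y=\{e_1,\dots,e_K\}$, the
centers $Te_k$ lie in the unit ball, and $c=1$, $b=4$. In both cases
Theorem~\ref{thm:new} gives the order $K\sqrt{\ln(1+K)/m}$. Arguments specific
to these schemes do better \cite{BDL,MP}.

\subsection{Nonnegative matrix factorization}

The codes are the vectors with nonnegative entries, and the $Te_k$ are unit
vectors with nonnegative inner products. An optimal code $y$ for $x$ satisfies
$\|y\|\le\|Ty\|\le\|x\|\le1$, because $Ty$ is the projection of $x$ onto a
closed convex cone (compare \cite[Lemma 2]{MP}). So $Y$ may be intersected
with the unit ball, and case (i) applies with $c=b=1$. The bound is
\begin{equation}\label{eq:nmf}
\frac{K}{\sqrt m}\left(6\sqrt\pi+\frac12\sqrt{2\ln(1+K)}\right)
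+\sqrt{\frac{\ln(1/\delta)}{2m}} .
\end{equation}
As $\|\T\|_Y=\sqrt K$, the first term in Theorem~\ref{thm:MP} is
$14K^{3/2}/\sqrt m$.

\subsection{Sparse coding}

Let $Y$ be the unit ball of the $\ell_p$-norm and let $\T$ consist of all maps
with $\|Te_k\|\le1$ for every $k$. We can take $b=1$ because $0\in Y$. For
$1\le p\le2$ case (i) gives \eqref{eq:nmf} again. For $p>2$ it applies with
$c=K^{1/2-1/p}$, after dividing the codes and multiplying the maps by $c$. The
corresponding parameter in Theorem~\ref{thm:MP} is $\|\T\|_Y=K^{1-1/p}$.

\section{Proofs}\label{sec:proofs}

We need two lemmas. Both rest on known arguments, which we give in full.

\subsection{Notation and auxiliary results}

Spaces of operators and matrices carry the inner product
$\langle S,T\rangle_2=\tr(S^*T)$. For $x\in H$ and $g\in\R^K$ the map
$x\otimes g$ is $v\mapsto\langle g,v\rangle x$. We abbreviate
$\E_{x\sim\mu}h(x)$ to $\mu h$, and take $b>0$. As usual $\mu$ is understood
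to be carried by a separable closed subspace $H_0$ of $H$, which matters only
for the measurability of suprema.

The bounded difference inequality \cite{McDiarmid} states the following. If
$\Psi$ is a measurable function of $m$ independent variables, and changing any
one of them changes $\Psi$ by at most $b/m$, then
\begin{equation}\label{eq:bd}
\Pr\{\Psi>\E\Psi+t\}\le e^{-2mt^2/b^2}\qquad\text{for all }t>0 .
\end{equation}

The first lemma is the change of basis. It is an instance of the maximal
determinant argument of John \cite{John} and of Kiefer and Wolfowitz
\cite{KW}.

\begin{lemma}\label{lem:basis}
If $\|\T\|_Y\le c$, there are a subset $Y'$ of the unit ball of $\R^K$ and,
for each $T\in\T$, a linear map $T':\R^K\to H$ with $T'(Y')=T(Y)$ and
$\|T'\|_2\le c\sqrt K$.
\end{lemma}

\begin{proof}
Projecting $Y$ onto $V=(\bigcap_{T\in\T}\ker T)^\perp$ changes none of the
sets $T(Y)$. So we may work in $V$ and afterwards extend each $T'$ by zero,
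the case $V=\{0\}$ being trivial. Let $\mathcal C$ be the closed convex hull
of the operators $T^*T$ on $V$. Each $A\in\mathcal C$ is positive semidefinite
with $\langle Ay,y\rangle\le c^2$ on the spanning set $Y$, so $\mathcal C$ is
compact. Let $M\in\mathcal C$ have maximal determinant. The common kernel is
now zero, so some average of the $T^*T$ is invertible, and hence so is $M$.

On $[0,1]$ the function $t\mapsto\ln\det(M+t(T^*T-M))$ is largest at $0$.
Differentiating there gives $\tr(M^{-1}T^*T)\le\dim V\le K$. Take
$Y'=c^{-1}M^{1/2}Y$ and $T'=c\,TM^{-1/2}$. \qed
\end{proof}

The second lemma combines symmetrization with the vector-contraction
inequality of \cite{Maurer}. The proof is the exchange argument of
\cite{MZ,Maurer}, applied directly to the empirical process.

\begin{lemma}\label{lem:exchange}
For $s$ in a finite nonempty set, let $h_s$ and $\phi_s$ be bounded measurable
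functions on the unit ball of $H$, with values in $\R$ and $\R^n$
respectively. Suppose that $|h_s(x)-h_t(x)|\le L\|\phi_s(x)-\phi_t(x)\|$ for
all $s,t,x$. If $\gamma_1,\dots,\gamma_m$ are standard Gaussian vectors in
$\R^n$, independent of each other and of the sample, then
\[
\E\max_s\sum_{i=1}^m\bigl(\mu h_s-h_s(x_i)\bigr)
\le L\sqrt{2\pi}\;\E\max_s\sum_{i=1}^m\langle\gamma_i,\phi_s(x_i)\rangle .
\]
\end{lemma}

\begin{proof}
Let $x,x'\sim\mu$ and a standard Gaussian vector $\gamma$ be independent, and
put $W_s=L\sqrt{2\pi}\langle\gamma,\phi_s(x)\rangle$. We exchange the summands
one at a time, conditioning on all the others. It therefore suffices to show,
for arbitrary constants $a_s$, that
\[
J:=\E\max_s\bigl(a_s+\mu h_s-h_s(x)\bigr)\le\E\max_s(a_s+W_s).
\]
By Jensen's inequality $J\le\E\max_s(a_s+h_s(x')-h_s(x))$, and likewise with
$x$ and $x'$ interchanged. Adding the two bounds,
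\begin{align*}
2J&\le\E\max_{s,t}\bigl(a_s+a_t+(h_s-h_t)(x')-(h_s-h_t)(x)\bigr)\\
&\le\E\max_{s,t}\bigl(a_s+a_t+2|h_s(x)-h_t(x)|\bigr)\\
&\le\E\max_{s,t}\bigl(a_s+a_t+|W_s-W_t|\bigr)\\
&=\E\max_s(a_s+W_s)+\E\max_t(a_t-W_t)\;=\;2\,\E\max_s(a_s+W_s).
\end{align*}
The second line holds because the maximum is convex and $x,x'$ have the same
law. The third is Jensen's inequality, with
$\E_\gamma|W_s-W_t|=2L\|\phi_s(x)-\phi_t(x)\|$. The last uses the symmetry in
$s,t$ to drop the absolute value, and then the symmetry of $\gamma$. \qed
\end{proof}

\subsection{Proof of the main results}

The next estimate is the direct computation of \cite[Proposition 2]{MP},
carried out in the Hilbert--Schmidt norm and with the Gram matrices centered
at an arbitrary matrix $G$. Neither it nor case (i) of Theorem~\ref{thm:new}
requires $Y$ to span $\R^K$.

\begin{proposition}\label{prop:ball}
Assume the hypotheses of Theorem~\ref{thm:new}, case (i). Let $G$ be a
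$K\times K$ matrix, let $r,t>0$, and let $\mathcal S$ be a finite subset of
$\T$ with $\|T^*T-G\|_2\le r$ for all $T\in\mathcal S$. Then
\[
\Pr\left\{\exists T\in\mathcal S:\
\Delta(T)>(4c+2r)K\sqrt{\pi/m}+t\right\}\le e^{-2mt^2/b^2},
\]
and the same holds for $-\Delta$.
\end{proposition}

\begin{proof}
We may assume $\mathcal S\ne\emptyset$. Put
$\phi_T(x)=(2T^*x,\,T^*T-G)\in\R^K\oplus\R^{K\times K}$. For $y\in Y$,
\[
\|x-Ty\|^2-\|x-Sy\|^2
=\bigl\langle\phi_T(x)-\phi_S(x),\,(-y,\,yy^\top)\bigr\rangle ,
\]
and $(-y,yy^\top)$ has norm at most $\sqrt2$. Hence
\begin{equation}\label{eq:lip}
|f_T(x)-f_S(x)|\le\sqrt2\,\|\phi_T(x)-\phi_S(x)\| .
\end{equation}
Apply Lemma~\ref{lem:exchange} with $h_T=f_T$ and $\gamma_i=(g_i,\Gamma_i)$.
With the Cauchy--Schwarz inequality we get
\begin{align*}
m\,\E\max_{T\in\mathcal S}\Delta(T)
&\le2\sqrt\pi\;\E\max_{T\in\mathcal S}
\Bigl(2\Bigl\langle\sum_i x_i\otimes g_i,\,T\Bigr\rangle_2
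+\Bigl\langle\sum_i\Gamma_i,\,T^*T-G\Bigr\rangle_2\Bigr)\\
&\le2\sqrt\pi\left(2c\sqrt K\sqrt{mK}+r\sqrt{mK^2}\right)
=(4c+2r)K\sqrt{\pi m},
\end{align*}
since the two sums have independent centered terms, so that their expected
squared norms are at most $mK$ and $mK^2$. Now use \eqref{eq:bd} with
$\Psi=\max_{T\in\mathcal S}\Delta(T)$. For $-\Delta$ take $h_T=-f_T$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:new}]
As $f_T$ depends only on the set $T(Y)$, Lemma~\ref{lem:basis} reduces (ii) to
(i). We may also take $\T$ finite. Indeed, by \eqref{eq:lip}, $\Delta(T)$ is a
continuous function of the pair $(T^*|_{H_0},T^*T)$, which ranges over a
separable space. The event that the bound fails on $\T$ is thus a countable
increasing union of such events for finite subclasses.

Draw $G$, independently of the sample, uniformly from the Euclidean ball of
radius $c^2K+c$ about $0$ in $\R^{K\times K}$, and let
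\[
\T_G=\{T\in\T:\|T^*T-G\|_2\le c\}.
\]
Since $\|T^*T\|_2\le\|T\|_2^2\le c^2K$, the ball of radius $c$ about $T^*T$ is
contained in the ball from which $G$ is drawn. So each $T\in\T$ belongs to
$\T_G$ with probability exactly $p=(1+cK)^{-K^2}$. For $t>0$ and
$u=6cK\sqrt{\pi/m}+t$ it follows that
\[
p\,\Pr\{\exists T\in\T:\Delta(T)>u\}
\le\Pr\{\exists T\in\T_G:\Delta(T)>u\}\le e^{-2mt^2/b^2}.
\]
For the first inequality condition on the sample: if some $T$ has
$\Delta(T)>u$, then this $T$ lies in $\T_G$ with probability $p$. For the
second condition on $G$ and use Proposition~\ref{prop:ball} with $r=c$. Choose
\[
t=b\sqrt{\frac{K^2\ln(1+cK)+\ln(1/\delta)}{2m}},
\]
so that $e^{-2mt^2/b^2}=p\delta$, and use
$\sqrt{\alpha+\beta}\le\sqrt\alpha+\sqrt\beta$. The argument for $-\Delta$ is
identical. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:MP}]
We may assume that $c=\|\T\|_Y$ is finite. If $K>3\sqrt m$, the asserted bound
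exceeds $b$, while $|\Delta(T)|\le b$. If $K\le3\sqrt m$, then $c\ge1$ gives
$1+cK\le4c\sqrt m$, that is, $2\ln(1+cK)\le\ln(16mc^2)$. As $6\sqrt\pi<14$,
the claim follows from Theorem~\ref{thm:new}. \qed
\end{proof}

\begin{remark}
The other general bound of Maurer and Pontil \cite[Theorem 1]{MP} assumes that
$Y$ lies in the unit ball and that all $T\in\T$ have operator norm at most
$c$, where $c\ge1$. Proposition~\ref{prop:ball} then applies to every finite
subclass with $G=0$, $r=c^2\sqrt K$ and $b=4c^2$. It yields the bound
$6c^2K^{3/2}\sqrt{\pi/m}+c^2\sqrt{8\ln(1/\delta)/m}$, which is theirs with
$K^{3/2}$ in place of $K^2$.
\end{remark}

\section{Concluding remarks}

Both general bounds of \cite{MP} come from Proposition~\ref{prop:ball}, one
with $G=0$ and the other with $G$ random. The idea of using concentration to
pass from subclasses to the whole class is already in \cite{MP}, and it is
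applied to small balls of parameters in \cite{MPR}. Averaging over $G$ is the
familiar volume argument behind covering numbers, used directly, much as in
Blum and Kalai's analysis of universal portfolios \cite{BK}. What we add is
that a bound on $\|\T\|_Y$ becomes a Hilbert--Schmidt bound in a suitable
basis, and that only the Gram matrix then has to be localized.

Theorem~\ref{thm:new} has the rate $1/\sqrt m$, but retains a logarithm of
$1+cK$. We have not determined whether this factor is needed, nor the optimal
dependence on $K$, which is another question raised in \cite{MP}.

\end{document}
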